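\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}

\title{Logarithmically many teleporting walkers remove metastability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the integrated autocorrelation time of the teleporting-walker sampler of Lindsey, Weare, and Zhang for every ensemble size $N$, on a general state space and without modifying the algorithm. In our bound, a bottleneck of the underlying chain that encloses mass $v$ is discounted by a factor $e^{-cNv}$. Hence a number of walkers logarithmic in the inverse spectral gap removes the gap from the asymptotic variance, although the ensemble chain itself still has a tiny gap. We prove lower bounds of the same form. For multi-well potentials at inverse temperature $\beta$ we find the exact exponent of the autocorrelation time when $N\sim\kappa\beta$. If the minima have equal energy, there is a sharp threshold in $\kappa$ between exponential growth and boundedness. For random walks on vertex-transitive graphs we determine the autocorrelation time for all $N$, up to universal factors in its value and in $N$. We also show that interaction never loses more than a factor of two against independent chains, and we prove the curse of dimensionality anticipated for the method.
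\end{abstract}

\section{Introduction}

When a target distribution has several well-separated modes, a local Markov chain Monte Carlo (MCMC) method learns their relative weights only by travelling between them. The variance of its estimates is then proportional to the inverse spectral gap, which grows exponentially with the barrier height. Lindsey, Weare, and Zhang \cite{LWZ} proposed to avoid the journey by running $N$ walkers and repeatedly cloning one while deleting another, with a Metropolis correction that keeps the scheme exact. They formally derived a mean-field equation for $N=\infty$ and proved that its asymptotic rate of convergence does not involve the gap. In their experiments, a few dozen walkers reduced integrated autocorrelation times by an order of magnitude. The mean-field theory cannot explain this observation, since it takes $N\to\infty$ at a fixed barrier. It leaves open the possibility that the required $N$ is as large as the inverse gap.

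We show that the logarithm of the inverse gap suffices. Our main result (Theorem~\ref{thm:upper}) bounds the autocorrelation time of the actual $N$-walker chain in terms of the mean-field rate, the time that walkers need to meet, and the spectral profile of a single walker, in which sets of mass $v$ are discounted by $e^{-cNv}$. The discount reflects the chance that such a set contains no walker. Each of these three effects also gives a lower bound. For the double well $e^{-\beta(x^4-x^2)}$ of \cite{LWZ}, with local proposals and $N$ proportional to $\beta$, the autocorrelation time is
\[
\max\{1,\,2^{-N}e^{\beta/4}\}\,e^{o(\beta)},
\]
and it stays bounded when $N/\beta$ tends to a limit above $1/(4\log2)$. Thus on the exponential scale each added walker halves the cost of an effective sample until the barrier has disappeared.

Our results concern efficiency in equilibrium, which is the quantity measured in \cite{LWZ}. They do not bound burn-in or the time needed to find an unpopulated mode, and we treat only the scheme in which all variables interact. The dependence on dimension is exponential, and we prove that it has to be.

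Barrier-independent rates are known for mean-field birth-death dynamics \cite{LLN,LSW}. For related particle systems there are mean-field limit theorems \cite{CDF,LLM}, as well as ergodic and central limit theorems \cite{SWZ}. To our knowledge, no quantitative finite-$N$ bound was available for the scheme of \cite{LWZ}. Guarantees for multimodal targets exist for tempering and sequential Monte Carlo \cite{PJT,HIS,Son}, which use a ladder of auxiliary distributions, and higher eigenvalues replace the gap for chains initialized from data \cite{KLV}. The closest mathematical work concerns reversible branching and coalescing particles on graphs. Hartarsky, Martinelli, and Toninelli \cite{HMT} and Shapira \cite{Sha} relate their relaxation times to resistances and meeting times, and two of our lower bounds develop Shapira's cluster-counting test function. A relaxation time bound cannot give our main result, because the ensemble chain has a small gap. Instead we treat one walker as moving among random traps, in the spirit of \cite{DV}, and expand in the trap positions by the Hoeffding decomposition \cite{Hoe}. Estimates organized by degree in this way are familiar for exclusion processes \cite{LQSY}. We close the resulting hierarchy with the spectral profile of \cite{GMT}.

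Section~\ref{sec:scheme} recalls the scheme and compares it with the cases $N=1$ and $N=\infty$. Section~\ref{sec:finite} states the general upper and lower bounds. Section~\ref{sec:models} treats multi-well potentials, high-dimensional targets, and transitive graphs. All proofs are in the appendices.

\section{Interacting walkers and their autocorrelation time}\label{sec:scheme}

Let $\pi$ be a probability measure on a standard Borel space $X$, other than a point mass. Let the proposal $\cQ$ have density $k(x,\cdot)$ with respect to $\pi$. In the notation of \cite{LWZ}, $k(x,y)=q(y\,|\,x)/\pi(y)$. The density of $\cQ\pi$ with respect to $\pi$ is $h(y)=\int k(x,y)\,\pi(dx)$. Norms, inner products, and variances of functions on $X$ refer to $\pi$ unless otherwise marked, and $0/0=0$.

From the state $(x_1,\dots,x_N)$, the scheme chooses $j$ uniformly and draws a new point $x_0$ from $k(x_j,\cdot)\pi$. Put
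\[
\omega_i=\sum_{0\le l\le N,\ l\ne i}k(x_l,x_i),\qquad W=\sum_{i=0}^N\omega_i .
\]
An index $i\ge1$ is selected with probability $\omega_i/(W-\omega_0)$, and $x_i$ is replaced by $x_0$ with probability $\min\{1,(W-\omega_0)/(W-\omega_i)\}$. If $W=\omega_0$, nothing happens. This is the scheme of \cite[Section 2]{LWZ}, whose two normalizing constants are $W-\omega_0$ and $W-\omega_i$. One step costs one new evaluation of the target.

Given the state, the density with respect to $\pi$ of replacing $x_1$ by $x_0$ is $\varrho_N/N$, where
\[
\varrho_N=\frac{\omega_0\,\omega_1}{W-\min(\omega_0,\omega_1)} .
\]
This is symmetric in $x_0,x_1$, so the transition operator $P_N$ is reversible for $\Pi=\pi^{\otimes N}$. From now on $x_0,\dots,x_N$ are independent with law $\pi$ under $\E$, and $\xi=(x_2,\dots,x_N)$. For a symmetric $G\in L^2(\Pi)$ write $G_\xi=G(\cdot,\xi)$ and $\bar G=\E\,G_\xi$. These are functions on $X$. The Dirichlet form of $P_N$ is
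\begin{equation}\label{eq:form}
\cE_N(G)=\tfrac12\,\E\big[\varrho_N\,(G_\xi(x_0)-G_\xi(x_1))^2\big].
\end{equation}
For $N=1$ we have $\varrho_1=\min\{k(x_0,x_1),k(x_1,x_0)\}$, so $\cE:=\cE_1$ is the Dirichlet form of the ordinary Metropolis--Hastings chain.

Let $f$ have mean zero and $\|f\|=1$, and let $\hat f=N^{-1}\sum_{i=1}^Nf(x_i)$. Define
\[
\tau_N(f)=\langle \hat f,(I-P_N)^{-1}\hat f\rangle_\Pi,\qquad \tau_N=\sup_f\tau_N(f).
\]
By the spectral theorem (see \cite{KV}), the stationary chain $(\mathbf x^t)$ satisfies
\[
\lim_{T\to\infty}T\,\Var\Big(\frac1T\sum_{t=1}^T\hat f(\mathbf x^t)\Big)=2\tau_N(f)-\frac1N .
\]
The right side is the integrated autocorrelation time of $\hat f$ divided by $N$, which is what \cite{LWZ} tabulates. Thus $\tau_N$ compares ensemble sizes at an equal number of target evaluations, and $\tau_1$ is the inverse spectral gap of one walker. The variational formula for the inverse of a nonnegative operator gives
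\begin{equation}\label{eq:var}
\tau_N(f)=\sup_G\frac{\langle f,\bar G\rangle^2}{\cE_N(G)},\qquad
\tau_N=\sup_G\frac{\Var(\bar G)}{\cE_N(G)} .
\end{equation}
Symmetric $G$ suffice here, since symmetrization preserves $\langle\hat f,G\rangle_\Pi$ and does not increase the Dirichlet form.

\begin{thm}\label{thm:basic}
For every $N$ and $f$ we have $\tau_N(f)\le2\tau_1(f)$. If $\tau_1<\infty$, then
$\tau_N(f)\to\int f^2/h\,d\pi$ as $N\to\infty$.
\end{thm}

Appendix~\ref{app:form} contains the proof. The limit agrees with the mean-field equation of \cite{LWZ}. The linearization of that equation has relaxation time
\[
\tau_\infty:=\sup_g\frac{\Var(g)}{\Var_{\cQ\pi}(g)}\le\|1/h\|_\infty ,
\]
as computed in \cite[Theorem 2 and Appendix C]{LWZ} for finite $X$. Our question is how large $N$ must be before this limit becomes relevant.

\section{Finite-$N$ bounds}\label{sec:finite}

\subsection{Upper bound}

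Fix $M$ large enough that
\begin{equation}\label{eq:M}
\ell:=\min(k,M)\quad\text{satisfies}\quad\iint\ell\,d\pi\,d\pi\ge\tfrac12 .
\end{equation}
A median of $k(x,y)$, for $x\sim\pi$ and $y$ proposed from $x$, always works. One may think of $M$ as the number of proposal-sized cells in the bulk of $\pi$. It ignores the very large values that $k$ takes on a barrier. Let $h_M(y)=\int\ell(x,y)\,\pi(dx)$, and let $a>0$ satisfy
\begin{equation}\label{eq:a}
a\|g\|^2\le\cE(g)+\int h_M\,g^2\,d\pi\qquad\text{for all }g\in L^2(\pi).
\end{equation}
This is a truncated version of the mean-field rate $\|1/h\|_\infty^{-1}$. Taking $g=1$ shows $a\le1$.

Next let $t_N\in[0,\infty]$ be the infimum of the $t\geq0$ for which
\begin{equation}\label{eq:t}
\int\ell(u,y)\,g(y)^2\,\pi(dy)\le N\big(\|g\|^2+t\,\cE(g)\big)\qquad\text{for all }u\in X,\ g\in L^2(\pi).
\end{equation}
It measures the time for a walker to spread from one cell over mass $1/N$, and so to meet another walker. It vanishes when $N\ge M$. Finally, define the spectral profile \cite{GMT} and its discounted inverse by
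\[
\Lambda(v)=\inf\Big\{\frac{\cE(g)}{\Var(g)}:\ \Var(g)>0,\ \pi(g\ne0)\le v\Big\},\qquad
S(s)=\sup_{0<v\le1}\frac{e^{-sv}}{\Lambda(v)},
\]
with $\inf\emptyset=\infty$. Note that $S(0)=1/\Lambda(1)=\tau_1$. All of these quantities concern a single walker.

\begin{thm}\label{thm:upper}
There is a universal constant $C$ such that, for every target, proposal, and $N\geq1$, and all $M,a$ satisfying \eqref{eq:M} and \eqref{eq:a},
\begin{equation}\label{eq:main}
\tau_N\le\frac Ca\Big[1+\frac MN+t_N+\min\Big(1,\frac MN\Big)\,S\Big(\frac{aN}{128}\Big)\Big].
\end{equation}
Moreover,
\begin{equation}\label{eq:simple}
\tau_N\le\frac Ca\Big[1+\frac MN\Big(1+S\Big(\frac{aN}{128}\Big)\Big)\Big].
\end{equation}
\end{thm}

No reversibility, boundedness, or smoothness of $k$ is assumed. For a multimodal target the bound takes the following form.

\begin{cor}\label{cor:modes}
Let $\pi=\sum_iw_i\pi_i$ be a mixture with all $w_i\ge w>0$, and suppose that $\cE(g)\ge\lambda\sum_iw_i\Var_{\pi_i}(g)$ for all $g$, where $0<\lambda\le1$. Let $M$ satisfy \eqref{eq:M}, and suppose that $\pi(h_M<h_0)\le w/4$ for some $h_0>0$. Put $a=\min(h_0,\lambda)/4$. Then, with $C$ universal,
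\[
N\ge\frac{256}{aw}\log\tau_1\quad\Longrightarrow\quad\tau_N\le\frac{C}{a\lambda}\Big(1+\frac MN\Big).
\]
\end{cor}

Both results are proved in Appendix~\ref{app:upper}. For example, the $\pi_i$ may be the restrictions of $\pi$ to the cells of a partition, with $\lambda$ a lower bound for the gaps of the restricted chains. The difficulty of moving between modes then enters only through $\log\tau_1$. The walkers are not required to be dense on the scale of the proposal. If $N\ll M$, the price is the factor $M/N$, which does not involve the barrier.

\subsection{Lower bounds}

For $A\subset X$ let $\Phi(A)=\int_{A^c}\int_Ak(x,y)\,\pi(dy)\,\pi(dx)$ be the flux of proposals into $A$.

\begin{thm}\label{thm:lower}
The following hold for every $N$ and every measurable $A$.
\begin{enumerate}
\item[(i)] $\tau_N\ge\tau_\infty/2$.
\item[(ii)] $\tau_N\ge\pi(A)\,(1-\pi(A))^N/(2\Phi(A))$.
\item[(iii)] If $k$ is symmetric, then $\tau_N\ge S(3N)/4$.
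\item[(iv)] Let $\sim$ be a symmetric measurable relation on $X$. Put $\nu=\sup_y\pi\{x:x\sim y\}$ and $\ve=\iint_{x\not\sim y}k\,d\pi\,d\pi$. If $N\nu\le1/2$, then
\[
\tau_N\ge\frac{\pi(A)\,\pi(A^c)}{8\,(\Phi(A)+\ve+2N\nu)} .
\]
\end{enumerate}
\end{thm}

See Appendix~\ref{app:lower} for the proof. If the proposal is reversible and $k\le M$, we may take $a=1$. For all such problems and all $N\ge M$, Theorems~\ref{thm:upper} and \ref{thm:lower} give
\[
\tfrac16\big(1+S(3N)\big)\le\tau_N\le C\big(1+S(N/128)\big).
\]

The test function behind (ii) is the indicator that $A$ contains no walker. The same function shows that the spectral gap of $P_N$ is at most $2\Phi(A)/(\pi(A)\pi(A^c))$ for every $N$. So the ensemble remains metastable. What improves with $N$ is that its slow states become exponentially rare, and they cease to affect ensemble averages.

\section{Model problems}\label{sec:models}

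\subsection{Multi-well potentials}

Let $\pi\propto e^{-\beta U}$ on $\R^d$, and let the proposal be uniform on the ball of radius $\delta=\sigma\beta^{-1/2}$ about the current point, with $\sigma>0$ fixed. We assume that $U\in C^2$, $\min U=0$, $U\to\infty$ at infinity, and $e^{-U}$ is integrable. We also assume that $U$ has finitely many critical points, all nondegenerate, including at least two local minima, and that
\[
\liminf_{|x|\to\infty}|\nabla U(x)|>0,\qquad\sup_{|y-x|\le1}\|\nabla^2U(y)\|\le C(1+|\nabla U(x)|).
\]

For a local minimum $z$, let $w(z)$ be the limiting mass of its well as $\beta\to\infty$. It is proportional to $(\det\nabla^2U(z))^{-1/2}$ at global minima and is zero otherwise. Let $\widehat U(z,z')$ be the infimum, over paths from $z$ to $z'$, of the maximum of $U$ on the path. For each nonempty set $B$ of local minima with total weight $w(B)<1$, set
\[
V(B)=\max_{z\in B}\ \min_{z'\notin B,\ U(z')=0}\big[\widehat U(z,z')-U(z)\big].
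\]
Maximizing over these sets, define
\[
\mathcal I(\kappa)=\max_B\big[V(B)+\kappa\log(1-w(B))\big].
\]

\begin{thm}\label{thm:wells}
If $\beta\to\infty$ and $N/\beta\to\kappa\in(0,\infty)$, then
\[
\beta^{-1}\log\tau_N\longrightarrow\max\{\mathcal I(\kappa),0\}.
\]
If $\mathcal I(\kappa)<0$, then $\tau_N$ remains bounded.
\end{thm}

We prove this in Appendix~\ref{app:wells}. The value $\mathcal I(0)$ is the critical depth that governs a single chain, as in \cite{HKS}. When all local minima are global, there is a sharp threshold at
\[
\kappa_c=\max_B\frac{V(B)}{-\log(1-w(B))}.
\]
The autocorrelation time grows exponentially for $\kappa<\kappa_c$ and is bounded for $\kappa>\kappa_c$. For $U=x^4-x^2+\frac14$ we get $\mathcal I(\kappa)=\frac14-\kappa\log2$, as announced. By contrast, a well of vanishing weight is almost always empty, and its depth still affects the worst observable.

\subsection{High dimension}

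Suppose that $\pi$ has Lebesgue density at most $K^d$ on $\R^d$, and that the proposal is Gaussian, centered at the current point, with covariance $\sigma^2I$ and $\sigma\le1/(18K)$. For fixed $K$ and large $d$ this includes the usual scaling $\sigma\asymp d^{-1/2}$. Apply Theorem~\ref{thm:lower}(iv) to the relation $|x-y|\le2\sigma\sqrt d$. The Chernoff bound gives $\ve\le(4e^{-3})^{d/2}\le2^{-d}$. A ball of this radius has volume at most $(9\sigma)^d$, so $\nu\le2^{-d}$. Hence for $N\le2^{d-1}$,
\[
\tau_N\ge\frac{\pi(A)\,\pi(A^c)}{8\Phi(A)+24\,N\,2^{-d}} .
\]
To overcome a severe bottleneck, the product $N\tau_N$ must therefore be exponentially large in $d$. This is a precise form of the curse of dimensionality described heuristically in \cite{LWZ}.

\subsection{Vertex-transitive graphs}

Let $X$ be a finite connected vertex-transitive graph, $\pi$ the uniform measure, and $\cQ$ simple random walk, with eigenvalues $\mu_j$. Define
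\[
\cN(t)=\sum_j\frac{\mu_j^2}{1+t(1-\mu_j)},\qquad T(s)=\inf\{t\ge0:\cN(t)\le s\}.
\]
Thus $T(s)$ is the time at which one walker has about $s$ unrelaxed eigenfunctions left.

\begin{thm}\label{thm:graph}
Let $\Psi(s)=\min\{\tau_1,\ 1+T(s)+S(s)\}$. There are universal constants $c,C>0$ such that, for every such graph and every $N$,
\[
c\,\Psi(48N)\le\tau_N\le C\,\Psi(N/128).
\]
\end{thm}

The proof, in Appendix~\ref{app:graph}, obtains the upper bound directly from Theorems~\ref{thm:basic} and \ref{thm:upper}. These theorems are therefore sharp on this class for sparse as well as dense ensembles. On a cycle of length $L$ one has $\cN(t)\le1+CL/\sqrt t$ and $\Lambda(v)\asymp(vL)^{-2}$ for $v\geq1/L$, which gives $\tau_N\asymp1+(L/N)^2$. So teleportation can gain a factor of $N^2$ at equal cost even without multimodality.

\appendix

\section{Dirichlet form computations}\label{app:form}

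The denominator of $\varrho_N$ couples all the walkers. We remove it by viewing a step as a birth followed by a death. Let $G^i$ be the value of $G$ at the points $x_0,\dots,x_N$ with $x_i$ omitted, and define
\[
\cD(G)=\inf_H\ \E\big[k(x_1,x_0)\,(H-G^0)^2\big],
\]
where $H$ ranges over symmetric measurable functions of $(x_0,\dots,x_N)$.

\begin{lem}\label{lem:form}
Let $G\in L^2(\Pi)$ be symmetric.
\begin{enumerate}
\item[(a)] $\cD(G)\le\cE_N(G)\le2\cD(G)$.
\item[(b)] $\E\,\cE(G_\xi)\le2\cD(G)$.
\item[(c)] Let $\ell$ be any bounded kernel with $0\le\ell\le k$, and let $s_\xi(y)=\sum_{i=2}^N\ell(x_i,y)$. If $\sum_{0\le i\ne j\le N}\ell(x_i,x_j)\le\overline W(\xi)$ for all $x_0,x_1$, then
\[
\cD(G)\ge\E\Big[\frac{\pi(s_\xi)}{\overline W(\xi)}\,\min_{m\in\R}\int s_\xi\,(G_\xi-m)^2\,d\pi\Big].
\]
\end{enumerate}
\end{lem}

\begin{proof}
By exchangeability,
\[
\E\big[k(x_1,x_0)(H-G^0)^2\big]=\frac1{N(N+1)}\,\E\sum_{i=0}^N\omega_i(H-G^i)^2 .
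\]
The sum is minimized pointwise by the symmetric function $H=\sum_i\omega_iG^i/W$. Its minimum is $(2W)^{-1}\sum_{i\ne j}\omega_i\omega_j(G^i-G^j)^2$. Hence
\begin{equation}\label{eq:star}
\cD(G)=\tfrac12\,\E\Big[\frac{\omega_0\omega_1}{W}(G^0-G^1)^2\Big].
\end{equation}
Since $W/2\le W-\min(\omega_0,\omega_1)\le W$, comparison with \eqref{eq:form} gives (a). For (b), take expectations in
\[
k(x_1,x_0)(H-G^0)^2+k(x_0,x_1)(H-G^1)^2\ge\tfrac12\min\{k(x_1,x_0),k(x_0,x_1)\}\,(G^0-G^1)^2 .
\]
For (c), replacing $k$ by $\ell$ in the definition of $\cD$ can only decrease it, and \eqref{eq:star} holds for the new kernel as well. Its weights satisfy $\omega_0\omega_1/W\ge s_\xi(x_0)s_\xi(x_1)/\overline W(\xi)$. Integrating over $x_0,x_1$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
By convexity and the lemma, $\cE(\bar G)\le\E\,\cE(G_\xi)\le2\cE_N(G)$. The first claim follows from \eqref{eq:var}.

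For the second, take an infinite independent sequence $x_0,x_1,\dots$ and write $\varrho=h(x_0)h(x_1)$. The strong laws for sums and for $U$-statistics give $\omega_i/N\to h(x_i)$ and $W/N^2\to1$. Thus $\varrho_N\to\varrho$ almost surely. Since $\E\varrho_N$ is the acceptance probability, $\E\varrho_N\le1=\E\varrho$. By the lemmas of Fatou and Scheff\'e the convergence also holds in $L^1$. For bounded $g$ and $G=\sum_ig(x_i)$ we obtain $\cE_N(G)\to\Var_{\cQ\pi}(g)\le\int hg^2\,d\pi$. Optimizing over $g$ in \eqref{eq:var} gives $\liminf\tau_N(f)\ge\int f^2/h\,d\pi$.

Now suppose that this integral is finite. For large $L$ let $m_L=\int_{h\le L}h\,d\pi$, $p=h\one_{h\le L}/m_L$, and $J=f(x_0)p(x_1)-f(x_1)p(x_0)$. Then $J\in L^2$, and $J=0$ almost surely where $\varrho=0$. With $\Delta=G_\xi(x_0)-G_\xi(x_1)$ we have
\[
\langle f,\bar G\rangle=\tfrac12\E[J\Delta],\qquad
\tfrac12\E\frac{J^2}{\varrho}\le\frac1{m_L}\int\frac{f^2}h\,d\pi,\qquad
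\tfrac12\E\Delta^2=\E\,\Var(G_\xi)\le2\tau_1\cE_N(G).
\]
Apply Cauchy--Schwarz separately on $\{\varrho_N\ge(1-\ve)\varrho\}$ and on its complement. This gives
\[
\tau_N(f)^{1/2}\le\Big(\frac1{(1-\ve)m_L}\int\frac{f^2}h\,d\pi\Big)^{1/2}+\Big(\tau_1\,\E\big[J^2\one_{\varrho_N<(1-\ve)\varrho}\big]\Big)^{1/2}.
\]
The last term tends to zero by dominated convergence. Finally let $\ve\to0$ and $L\to\infty$.
\end{proof}

\section{Upper bound proof}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $b=\min(1,M/N)$ and $S=S(aN/128)$. We may assume $S<\infty$, and for \eqref{eq:main} also $t_N<\infty$. By \eqref{eq:M} and the definition of $S$,
\begin{equation}\label{eq:triv}
Nb\ge\tfrac12,\qquad\tau_1\le e^{aN/128}S .
\end{equation}
If $aN<256$, then $\tau_N\le2\tau_1\le4e^2NbS\le CbS/a$, which proves both bounds. So assume $aN\ge256$. Fix a symmetric $G$ and write $\cD=\cD(G)$. By \eqref{eq:var} and Lemma~\ref{lem:form}(a), it suffices to bound $\Var(\bar G)$ by the stated multiple of $\cD$.

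\smallskip
\emph{Step 1: one trap.} By \eqref{eq:t} and $\ell\le M$,
\begin{equation}\label{eq:trap0}
\int\ell(u,\cdot)\,g^2\,d\pi\le N\big(b\|g\|^2+t_N\cE(g)\big).
\end{equation}
Let $0<v\le1/2$ and $\tilde g=(|g|-\|g\|/\sqrt v)_+$. By Chebyshev's inequality $\pi(\tilde g\ne0)\le v$. Also $\cE(\tilde g)\le\cE(g)$, so $\|\tilde g\|^2\le2\Var(\tilde g)\le2\cE(g)/\Lambda(v)$. We have $g^2\le2\|g\|^2/v+2\tilde g^2$ and $\int\ell(u,\cdot)\,d\pi\le1$. Applying \eqref{eq:trap0} to $\tilde g$ therefore gives
\begin{equation}\label{eq:trap}
\int\ell(u,\cdot)\,g^2\,d\pi\le\frac2v\|g\|^2+2N\Big(t_N+\frac{2b}{\Lambda(v)}\Big)\cE(g).
\end{equation}
Using $\ell\le M$ in place of \eqref{eq:trap0}, with $v=2/N$, shows that $t_N\le4M/(N\Lambda(2/N))\le C(M/N)S$. Hence \eqref{eq:simple} follows from \eqref{eq:main}.

\smallskip
\emph{Step 2: the other walkers as traps.} Put $n=N-1$ and relabel $\xi=(\xi_1,\dots,\xi_n)$. Let $\bar\ell(\xi)$ be the average of $\ell(\xi_i,\xi_j)$ over ordered pairs $i\ne j$, and let $\theta=1/(1+\bar\ell)$. At most $4N$ ordered pairs involve $x_0$ or $x_1$, and
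\[
N^2\bar\ell+4NM\le4N(N+M)/\theta .
\]
So the right side can serve as $\overline W$ in Lemma~\ref{lem:form}(c).

The variable $\pi(s_\xi)$ is a sum of $n$ independent variables in $[0,1]$ with mean at least $1/2$. By Hoeffding's inequality, $\Omega=\{\pi(s_\xi)\ge n/4\}$ satisfies $\Prob(\Omega^c)\le e^{-n/8}$. On $\Omega$ let $m_\xi=\pi(s_\xi G_\xi)/\pi(s_\xi)$ and $D_\xi=G_\xi-m_\xi$. Off $\Omega$ let $D_\xi=0$. Lemma~\ref{lem:form} gives
\begin{equation}\label{eq:D1}
\E\,\cE(D_\xi)\le2\cD,\qquad\E\Big[\theta\int s_\xi D_\xi^2\,d\pi\Big]\le32(N+M)\,\cD .
\end{equation}
On $\Omega$, Jensen's inequality and \eqref{eq:trap0} give
\[
(m_\xi-\pi(G_\xi))^2\le\frac4n\int s_\xi\,(G_\xi-\pi(G_\xi))^2\,d\pi\le4N(b\tau_1+t_N)\,\cE(G_\xi).
\]
Adding $\Var(G_\xi)\le\tau_1\cE(G_\xi)$ and using \eqref{eq:triv}, we get
\begin{equation}\label{eq:D2}
\E\|D_\xi\|^2\le12N(b\tau_1+t_N)\,\cD .
\end{equation}
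Up to a constant, $\bar G$ equals $\E D_\xi+\E[\one_{\Omega^c}G_\xi]$. By Cauchy--Schwarz and \eqref{eq:triv},
\begin{equation}\label{eq:D3}
\Var(\bar G)\le2\|\E D_\xi\|^2+4e^{-n/8}\tau_1\cD\le2\|\E D_\xi\|^2+CbS\,\cD .
\end{equation}

\smallskip
\emph{Step 3: removing the weight $\theta$.} This costs two traps. Let $p=n-2$, $\eta=(\xi_1,\dots,\xi_p)$, and $\zeta=1+\ell(\xi_{n-1},\xi_n)$. Define
\[
F_\eta=\E[\zeta\theta D_\xi\mid\eta],
\]
which is symmetric in $\eta$. Averaging over pairs shows that $\E[\zeta\theta Y]=\E Y$ for every symmetric integrable $Y(\xi)$. In particular $\E F_\eta=\E D_\xi$. Since $\E[\zeta\mid\eta]\le2$, Cauchy--Schwarz gives
\[
\mathcal B(F_\eta)\le2\,\E[\zeta\theta^2\mathcal B(D_\xi)\mid\eta]
\]
for every bounded nonnegative quadratic form $\mathcal B$ that depends only on $\eta$. Apply this to $\|g\|^2$, $\cE(g)$, and $\sum_{i\le p}\int\ell(\eta_i,\cdot)g^2\,d\pi$. The last form is at most $\int s_\xi g^2\,d\pi$, which is symmetric in $\xi$. From \eqref{eq:D1}, \eqref{eq:D2}, $\theta\leq1$, and $p\ge N/2$ we obtain
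\begin{equation}\label{eq:F}
\begin{gathered}
\E\|F_\eta\|^2\le24N(b\tau_1+t_N)\,\cD,\qquad\E\,\cE(F_\eta)\le4\cD,\\
\E\int\ell(\eta_1,\cdot)\,F_\eta^2\,d\pi\le128\,(1+M/N)\,\cD .
\end{gathered}
\end{equation}

\smallskip
\emph{Step 4: the hierarchy.} Write the Hoeffding decomposition in $\eta$ as
\[
F_\eta(y)=\sum_{I\subset\{1,\dots,p\}}f_{|I|}(y;\eta_I).
\]
Here $f_r$ is symmetric in its last $r$ arguments and has mean zero in each of them, and $f_0=\E D_\xi$. With $\mathbf u\sim\pi^{\otimes r}$, define
\[
A_r=\binom pr\E\|f_r(\cdot\,;\mathbf u)\|^2,\qquad E_r=\binom pr\E\,\cE(f_r(\cdot\,;\mathbf u)),
\]
\[
K_r=\binom{p-1}r\E\iint\ell(u,y)\big(f_r(y;\mathbf u)+f_{r+1}(y;u,\mathbf u)\big)^2\,\pi(du)\,\pi(dy).
\]
By orthogonality, $\sum A_r$, $\sum E_r$, and $\sum K_r$ are the three left sides in \eqref{eq:F}. For the third sum, fix $y$ and $\eta_1$ and group the terms indexed by $I$ and $I\cup\{1\}$, for $I\subset\{2,\dots,p\}$.

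Apply \eqref{eq:a} to $f_r(\cdot\,;\mathbf u)$, writing its last term as $\iint\ell(u,y)f_r(y;\mathbf u)^2\,\pi(du)\pi(dy)$. Use $f_r^2\le2(f_r+f_{r+1})^2+2f_{r+1}^2$, and for each fixed $u$ apply \eqref{eq:trap} to $f_{r+1}(\cdot\,;u,\mathbf u)$. Then take expectations and multiply by $\binom pr$. For $r\le N/128$ we have $\binom pr\le2\binom{p-1}r$ and $\binom pr\le\frac{4(r+1)}N\binom p{r+1}$. The result, valid for all $v\le1/2$, is
\begin{equation}\label{eq:hier}
aA_r\le E_r+4K_r+\frac{16(r+1)}{Nv}A_{r+1}+16(r+1)\Big(t_N+\frac{2b}{\Lambda(v)}\Big)E_{r+1}.
\end{equation}
Let $R=\lfloor aN/128\rfloor$. At level $r<R$ choose $v=64(r+1)/(aN)\le1/2$. Then the coefficient of $A_{r+1}$ is $a/4$, and $1/\Lambda(v)\le e^{(r+1)/2}S$. Iterating \eqref{eq:hier} gives
\[
A_0\le\frac1a\sum_{r<R}4^{-r}\Big[E_r+4K_r+16(r+1)\big(t_N+2e^{(r+1)/2}bS\big)E_{r+1}\Big]+4^{-R}A_R .
\]
By \eqref{eq:F}, the first term is at most $(C/a)(1+M/N+t_N+bS)\,\cD$. By \eqref{eq:F} and \eqref{eq:triv},
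\[
4^{-R}A_R\le96\,N\,(e/4)^{aN/128}\,(bS+t_N)\,\cD\le\frac Ca\,(bS+t_N)\,\cD .
\]
Since $A_0=\|\E D_\xi\|^2$, these bounds and \eqref{eq:D3} prove \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:modes}]
If $\pi(g\ne0)\le w/2$, then $\pi_i(g\ne0)\le1/2$ for each $i$, so $\cE(g)\ge\lambda\|g\|^2/2$. In particular $\Lambda(w/2)\ge\lambda/2$.

For arbitrary $g$, let $Z=\{h_M<h_0\}$, $J=\int_{Z^c}g^2\,d\pi$, and $t=(4J/w)^{1/2}$. Then $\pi(|g|>t)\le\pi(Z)+w/4\le w/2$, and therefore
\[
\int_Zg^2\,d\pi\le2t^2\pi(Z)+2\|(|g|-t)_+\|^2\le2J+4\cE(g)/\lambda .
\]
Since $J\le h_0^{-1}\int h_Mg^2\,d\pi$, \eqref{eq:a} holds with the stated $a$. For the stated $N$ we have $S(aN/128)\le\max\{2/\lambda,\ e^{-awN/256}\tau_1\}\le2/\lambda$. Now apply \eqref{eq:simple}.
\end{proof}

\section{Lower bound proof}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:var} and Lemma~\ref{lem:form}(a), $\tau_N\ge\Var(\bar G)/(2\cD(G))$. Any symmetric $H$ gives an upper bound for $\cD(G)$.

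(i) Take $G=\sum_{i=1}^Ng(x_i)$ and $H=\sum_{i=0}^Ng(x_i)-m$. Then $\Var(\bar G)=\Var(g)$, and minimizing over $m$ gives $\cD(G)\le\Var_{\cQ\pi}(g)$.

(ii) Let $G$ and $H$ be the indicators that none of their arguments lies in $A$. Put $\gamma=(1-\pi(A))^{N-1}$. Then $\bar G=\gamma\one_{A^c}$ and $\cD(G)\le\gamma\,\Phi(A)$.

(iii) Let $g\ge0$ with $\pi(g\ne0)\le v\le1/2$. Let $G$ and $H$ be the maximum of $g$ over their arguments. Then $0\le H-G^0\le(g(x_0)-g(x_1))_+$, so $\cD(G)\le\cE(g)$ by symmetry of $k$. Up to a constant, $\bar G(y)$ equals $\E(g(y)-\max_{i\ge2}g(x_i))_+$, with an empty maximum read as $0$. This function vanishes where $g$ does and is at least $(1-v)^Ng$. Its variance is at least half its squared norm. Since $(1-v)^2\ge e^{-3v}$,
\begin{equation}\label{eq:max}
\tau_N\ge\tfrac14\,e^{-3Nv}\,\|g\|^2/\cE(g).
\end{equation}
Applying this to absolute values handles the range $v\le1/2$ in the definition of $S(3N)$. If $\phi$ has median zero, then $\phi_+$ and $\phi_-$ have supports of mass at most $1/2$, and
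\begin{equation}\label{eq:median}
\cE(\phi_+)+\cE(\phi_-)\le\cE(\phi),\qquad\|\phi_+\|^2+\|\phi_-\|^2\ge\Var(\phi).
\end{equation}
So \eqref{eq:max} also gives $\tau_N\ge\frac14e^{-3N/2}\tau_1$, which handles $v>1/2$.

(iv) Following the idea of \cite[Section 3]{Sha}, let $G$ and $H$ count the connected components of the graph that $\sim$ induces on those arguments lying in $A$. Adding a point $y$ changes the count by $\one_A(y)(1-j)$, where $j$ is the number of components adjacent to $y$. Since $\E j\le N\nu\le1/2$, the function $\bar G$ is, up to a constant, zero off $A$ and at least $1/2$ on $A$. Hence $\Var(\bar G)\ge\pi(A)\pi(A^c)/4$.

Let $Y$ be the number of $i\ge2$ with $x_i\sim x_0$, and suppose $x_0\in A$. If $x_1\in A$ and $x_1\sim x_0$, then $1\le j\le1+Y$. Otherwise $j\le Y$. In all cases,
\[
(H-G^0)^2\le Y^2+\one_{x_0\in A,\ x_1\notin A}+\one_{x_1\not\sim x_0}.
\]
Finally $\E[Y^2\mid x_0,x_1]\le N\nu+(N\nu)^2\le2N\nu$, so $\cD(G)\le\Phi(A)+\ve+2N\nu$.
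\end{proof}

\section{Low-temperature proof}\label{app:wells}

\begin{proof}[Proof of Theorem~\ref{thm:wells}]
By Laplace's method, the Lebesgue density of $\pi$ is comparable to $\beta^{d/2}e^{-\beta U}$.

\smallskip
\emph{Lower bound.} Testing with the indicator of a set of mass $1/2$ shows $\tau_\infty\ge1$, so $\tau_N\ge1/2$. Fix $B$, a point $z\in B$ attaining $V(B)$, and $0<\ve<V(B)$. Let $A$ be the component of $\{U<U(z)+V(B)-\ve\}$ containing $z$. Each global minimum outside $B$ lies in another component, so $\pi(A^c)\ge1-w(B)-o(1)$. Also $\pi(A)\ge e^{-\beta U(z)-o(\beta)}$. A proposal entering $A$ starts within $\delta$ of $\partial A$, so $\Phi(A)\le e^{-\beta(U(z)+V(B)-\ve)+o(\beta)}$. Theorem~\ref{thm:lower}(ii) gives
\[
\liminf\beta^{-1}\log\tau_N\ge V(B)-\ve+\kappa\log(1-w(B)).
\]

For the upper bound, fix $\ve>0$ and a large $R$. For each critical point $z$ let $C_z$ be the ball of radius $R\beta^{-1/2}$ about $z$. Constants may depend on $U,\sigma,R,\ve$, and $\beta$ is large.

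\smallskip
\emph{Step 1: paths.} Tile $\R^d$ by cubes of diameter $\delta/2$. Suppose two cubes touch or coincide, and $U\le U^*$ on both. The Lebesgue average of $(g(x)-g(y))^2$ over their product is then at most $Ce^{\beta U^*}\cE(g)$. By the triangle inequality in $L^2$, the same holds with an extra factor $j^2$ for the ends of a chain of $j$ such cubes.

Let $E$ and $F$ lie within $O(\beta^{-1/2})$ of critical points $z$ and $z'$ respectively, and let $F$ have volume at least $c\beta^{-d/2}$. Each set meets $O(1)$ cubes. If $z=z'$, these are joined by chains with $j=O(1)$ and $U^*=U(z)+O(1/\beta)$. Otherwise they are joined by chains with $j=O(\sqrt\beta)$ and $U^*=\widehat U(z,z')+\ve/2$. Hence
\begin{equation}\label{eq:path0}
\frac1{\pi(F)}\int_E\int_F(g(x)-g(y))^2\,\pi(dy)\,\pi(dx)\le C\,\Gamma\,\cE(g),
\end{equation}
where $\Gamma=1$ if $z=z'$ and $\Gamma=e^{\beta(\widehat U(z,z')-U(z)+\ve)}$ otherwise. Consequently
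\begin{equation}\label{eq:path}
\int_Eg^2\,d\pi\le2\,\frac{\pi(E)}{\pi(F)}\int_Fg^2\,d\pi+C\,\Gamma\,\cE(g).
\end{equation}

\smallskip
\emph{Step 2: localization at the minima.} We claim that
\begin{equation}\label{eq:hardy}
\|g\|^2\le C\,\cE(g)+C\sum_{z\text{ local minimum}}\int_{C_z}g^2\,d\pi .
\end{equation}
With $\Delta=\beta(U(y)-U(x))$, the arithmetic-geometric mean inequality gives
\[
(g(x)-g(y))^2\ge(1-e^{\Delta/2})\,g(x)^2+(1-e^{-\Delta/2})\,g(y)^2 .
\]
By reversibility, $\cE(g)\ge\int\E_x[\varphi(\Delta)]\,g(x)^2\,\pi(dx)$. Here $\E_x$ averages over the proposal $y=x+\delta\zeta$, with $\zeta$ uniform on the unit ball, and $\varphi(\Delta)=\min(1,e^{-\Delta})(1-e^{\Delta/2})$. We have $-1/4\le\varphi\le1$ everywhere and $\varphi\ge0.9$ on $(-\infty,-5]$.

Put $\rho=\sqrt\beta\,\nabla U(x)$. The Hessian bound gives $\Delta=\sigma\rho\cdot\zeta+O(1+|\rho|\beta^{-1/2})$. Thus $\Delta\le-5$ with probability at least $0.4$ when $|\rho|$ and $\beta$ are large, and then $\E_x\varphi(\Delta)\ge1/5$. By nondegeneracy and the assumption at infinity, this applies outside all the balls $C_z$ once $R$ is large. Therefore
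\[
\|g\|^2\le5\,\cE(g)+\frac94\sum_{z\text{ critical}}\int_{C_z}g^2\,d\pi .
\]
If $z$ is not a local minimum, let $F$ be the translate of $C_z$ by $L\beta^{-1/2}$ along an eigenvector of $\nabla^2U(z)$ with negative eigenvalue. A large fixed $L$ makes $\pi(C_z)/\pi(F)$ as small as we wish. By \eqref{eq:path}, the term for $z$ is then at most $C\cE(g)$ plus a small multiple of $\|g\|^2$, which can be absorbed on the left. This proves \eqref{eq:hardy}.

Subtracting from $g$ its mean on one ball $C_{z'}$ with $U(z')=0$, and combining \eqref{eq:path0}--\eqref{eq:hardy} for one fixed choice of $R$ and $\ve$, we also get $\tau_1\le e^{C_0\beta}$. The constant $C_0$ depends only on $U$ and $\sigma$.

\smallskip
\emph{Step 3: occupied wells.} Let $\ell(u,y)=c_0$ if $|u-y|\le\delta$ and $u,y\in C_z$ for some global minimum $z$. Let $\ell=0$ otherwise. The density of $\pi$ is $O(\beta^{d/2})$, so $\ell\le k$ for a small constant $c_0$. For a global minimum $z$, let $n_z$ count the points of $\xi$ in $C_z$, and put $n_*=\sum_zn_z$. Then $\pi(s_\xi)\ge cn_*$. Lemma~\ref{lem:form}, with $\overline W=c_0N(N+1)$, gives $\E Y\le C\cE_N(G)$ for
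\[
Y=\cE(G_\xi)+\frac{n_*}{N^2}\min_m\int s_\xi\,(G_\xi-m)^2\,d\pi .
\]
If $n_z\ge1$, apply \eqref{eq:path} with $E=C_z$ and $F=\{\ell(u,\cdot)>0\}$, and average over the points $u$ of $\xi$ in $C_z$. For $g=G_\xi-m$ with the minimizing $m$, this gives
\[
\int_{C_z}g^2\,d\pi\le\frac C{n_z}\int s_\xi\,g^2\,d\pi+C\cE(g)\le C\,\frac{N^2}{n_z^2}\,Y .
\]
Let $B(\xi)$ consist of the nonglobal local minima and the global minima with $n_z=0$. If $n_*\ge1$, use \eqref{eq:path} to connect each $z\in B(\xi)$ to the best global minimum $z'\notin B(\xi)$. The ratio $\pi(C_z)/\pi(C_{z'})$ is bounded. Then \eqref{eq:hardy} gives $\Var(G_\xi)\le\Theta Y$, where
\[
\Theta=C\sum_{z:\,n_z\ge1}\frac{N^2}{n_z^2}+Ce^{\beta(V(B(\xi))+\ve)}
\]
and the last term is omitted if $B(\xi)$ is empty. If $n_*=0$, the same inequality holds with $\Theta=e^{C_0\beta}$. By Minkowski's inequality and Cauchy--Schwarz, $\Var(\bar G)\le\E\Theta\cdot\E Y$. Hence $\tau_N\le C\,\E\Theta$.

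Each $n_z$ is binomial with $N-1$ trials. Since $j^{-2}\le6/((j+1)(j+2))$ for $j\geq1$,
\[
\E\big[N^2n_z^{-2};\,n_z\ge1\big]\le6/\pi(C_z)^2\le C .
\]
Given a small $\gamma>0$, take $R$ so large that $\sum_{U(z)=0}|\pi(C_z)-w(z)|\le\gamma$ for large $\beta$. Bounding the probabilities that the relevant balls are empty, we obtain
\[
\tau_N\le C+C\sum_Be^{\beta(V(B)+\ve)}\,(1-w(B)+\gamma)^{N-1}+Ce^{C_0\beta}\gamma^{N-1}.
\]
The last term tends to zero for small $\gamma$, because $\kappa>0$. Letting $\gamma,\ve\to0$ gives the upper bound on the exponent. If $\mathcal I(\kappa)<0$, fixed small values of $\gamma$ and $\ve$ make the sum tend to zero as well, so $\tau_N$ is bounded.
\end{proof}

\section{Transitive graph proof}\label{app:graph}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The kernel $k$ equals $M:=|X|/\deg$ on edges and vanishes elsewhere. We take $\ell=k$ and $a=1$. For $t\ge1$ let $r(y,v)$ be the kernel, with respect to $\pi$, of
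\[
\mathcal R=\cQ^2\,(I+t(I-\cQ))^{-1}.
\]
It is nonnegative, symmetric, positive semidefinite, and invariant under automorphisms, and $\int r(y,\cdot)\,d\pi=1$. By transitivity, $r(y,v)\le r(y,y)=\cN(t)$. Also $M=\sum_j\mu_j^2\le3t\,\cN(t)$.

\smallskip
\emph{Upper bound.} Comparing eigenvalues gives $(I+t(I-\cQ))^{-1}\le\mathcal R+(2/t)I$. Multiply on both sides by the multiplication operator $k(u,\cdot)^{1/2}$, and bound the norm of the term containing $\mathcal R$ by its trace $\cN(t)$. The total norm is at most $\cN(t)+2M/t\le7\cN(t)$. Equivalently,
\[
\int k(u,\cdot)\,g^2\,d\pi\le7\cN(t)\big(\|g\|^2+t\,\cE(g)\big).
\]
So $t_N$ and $M/N$ are both at most $1+T(N/7)$. Theorems~\ref{thm:basic} and \ref{thm:upper} give the upper bound.

\smallskip
\emph{Lower bound.} By Theorem~\ref{thm:lower}(i) and (iii), it suffices to prove $\tau_N\ge c\min(\tau_1,t)$ when $t:=T(48N)\ge1$. In this case $\cN:=\cN(t)=48N$. Define
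\[
\psi_0=\min\{1,(4r/\cN-1)_+\},\qquad\psi_1=\one_{k>0,\ r<\cN/2},\qquad\psi=\max(\psi_0,\psi_1).
\]
Then $\psi$ is symmetric and invariant, and it equals $1$ on edges. By Markov's inequality, $\psi_0(\cdot,v)$ has support of mass at most $4/\cN$. Moreover
\[
\cE(\psi_0(\cdot,v))\le\frac{16}{\cN^2}\sum_j\frac{\mu_j^4(1-\mu_j)}{(1+t(1-\mu_j))^2}\le\frac{16}{t\cN}.
\]
Next,
\[
\int k(\cdot,v)\,(\cN-r(\cdot,v))\,d\pi=\sum_j\frac{\mu_j^2(1-\mu_j)}{1+t(1-\mu_j)}\le\frac Mt .
\]
So the indicator $\psi_1(\cdot,v)$ has mass, and hence energy, at most $2/(t\cN)$. Altogether,
\begin{equation}\label{eq:psi}
\pi(\psi(\cdot,v)>0)\le\frac1{8N},\qquad\cE(\psi(\cdot,v))\le\frac1{Nt}.
\end{equation}

By \eqref{eq:median} there is $g\ge0$ with $\|g\|=1$, $\pi(g\ne0)\le1/2$, and $\cE(g)\le1/\tau_1$. For any configuration and $s\in(0,1)$, join walkers $i$ and $j$ when $\psi(x_i,x_j)>s$. Define both $G$ and $H$ by the formula
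\[
\int_0^1\ \sum_{\text{components }\mathcal C\text{ at level }s}\ \min_{i\in\mathcal C}g(x_i)\ ds .
\]
Suppose that a new point $y$ is adjacent at level $s$ to components with minima $m_1,\dots,m_j$. The integrand then changes by
\[
\Delta_s=\min\{g(y),m_1,\dots,m_j\}-(m_1+\dots+m_j).
\]
Thus $|\Delta_s-g(y)|\le\sum_v\one_{\psi(y,v)>0}\,(g(y)+g(v))$, where $v$ runs over the old points. By \eqref{eq:psi} and Schur's test, $\bar G$ differs from $g$, up to a constant, by a function of norm at most $1/4$. Since $\Var(g)\ge1/2$, we get $\Var(\bar G)\ge1/5$.

Now let $y=x_0$ be a neighbor of $u=x_1$, so that the component of $u$ is adjacent to $y$ at every level. If $j=1$, then $|\Delta_s|\le|g(u)-g(y)|$. If $j\ge2$, each other adjacent component contains a point $v$ with $\psi(u,v)\le s<\psi(y,v)$. In that case $|\Delta_s|$ is at most the sum of $g(u)+g(v)$ over these points. Integrating in $s$ gives
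\[
|H-G^0|\le|g(u)-g(y)|+\sum_{i=2}^NZ_i,\qquad Z_i=(\psi(y,x_i)-\psi(u,x_i))_+\,(g(u)+g(x_i)).
\]
Given $u$ and $y$, the $Z_i$ are independent and identically distributed, and each is nonzero with probability at most $1/(8N)$. By Cauchy--Schwarz, the conditional second moment of their sum is at most $2N$ times that of $Z_2$.

By transitivity, integrating $k(u,y)(\psi(y,v)-\psi(u,v))^2$ over any two of its three variables gives the constant $2\cE(\psi(\cdot,v))$. So \eqref{eq:psi} yields $\E[k(u,y)Z_2^2]\le8/(Nt)$. Therefore
\[
\cD(G)\le4/\tau_1+32/t ,
\]
and the bound $\tau_N\ge\Var(\bar G)/(2\cD(G))$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CDF} G. Clart\'e, A. Diez, and J. Feydy, \emph{Collective proposal distributions for nonlinear MCMC samplers: mean-field theory and fast implementation}, arXiv:1909.08988.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, \emph{Asymptotics for the Wiener sausage}, Comm. Pure Appl. Math., 28 (1975).

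\bibitem{GMT} S. Goel, R. Montenegro, and P. Tetali, \emph{Mixing time bounds via the spectral profile}, Electron. J. Probab., 11 (2006).

\bibitem{HIS} R. Han, G. Iyer, and D. Slep\v{c}ev, \emph{Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo}, arXiv:2508.02763.

\bibitem{HMT} I. Hartarsky, F. Martinelli, and C. Toninelli, \emph{Coalescing and branching simple symmetric exclusion process}, Ann. Appl. Probab., 32 (2022), pp. 2841--2859.

\bibitem{Hoe} W. Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist., 19 (1948).

\bibitem{HKS} R. Holley, S. Kusuoka, and D. Stroock, \emph{Asymptotics of the spectral gap with applications to the theory of simulated annealing}, J. Funct. Anal., 83 (1989).

\bibitem{KV} C. Kipnis and S. R. S. Varadhan, \emph{Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions}, Comm. Math. Phys., 104 (1986).

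\bibitem{KLV} F. Koehler, H. Lee, and T.-D. Vuong, \emph{Efficiently learning and sampling multimodal distributions with data-based initialization}, in Proceedings of the 38th Conference on Learning Theory, 2025.

\bibitem{LQSY} C. Landim, J. Quastel, M. Salmhofer, and H.-T. Yau, \emph{Superdiffusivity of asymmetric exclusion process in dimensions one and two}, Comm. Math. Phys., 244 (2004).

\bibitem{LLM} P. Lazi\'c, L. Liu, and M. B. Majka, \emph{On propagation of chaos for the Fisher--Rao gradient flow in entropic mean-field optimization}, arXiv:2602.15094.

\bibitem{LWZ} M. Lindsey, J. Weare, and A. Zhang, \emph{Ensemble Markov chain Monte Carlo with teleporting walkers}, SIAM/ASA J. Uncertain. Quantif., 10 (2022); arXiv:2106.02686.

\bibitem{LLN} Y. Lu, J. Lu, and J. Nolen, \emph{Accelerating Langevin sampling with birth-death}, arXiv:1905.09863.

\bibitem{LSW} Y. Lu, D. Slep\v{c}ev, and L. Wang, \emph{Birth-death dynamics for sampling: global convergence, approximations and their asymptotics}, Nonlinearity, 36 (2023).

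\bibitem{PJT} D. Paulin, A. Jasra, and A. Thiery, \emph{Error bounds for sequential Monte Carlo samplers for multimodal distributions}, arXiv:1509.08775.

\bibitem{Sha} A. Shapira, \emph{A note on the Fredrickson--Andersen one spin facilitated model in stationarity}, arXiv:2005.13327.

\bibitem{Son} S. Son, \emph{Rapid convergence of tempering chains to multimodal Gibbs measures}, arXiv:2604.04823.

\bibitem{SWZ} B. Sprungk, S. Weissmann, and J. Zech, \emph{Metropolis-adjusted interacting particle sampling}, arXiv:2312.13889.

\end{thebibliography}
\end{document}
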